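\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{com}{Comment}

\def\RR{\mathbb R}
\def\TT{\mathbb T}
\def\ZZ{\mathbb Z}
\def\NN{\mathbb N}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\BB{\mathbb B}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cZ{\mathcal Z}
\def\eps{\varepsilon}
\def\delt{\partial_t}
\def\delx{\partial_x}
\def\delv{\partial_v}
\def\dd{\,\mathrm d}
\def\wto{\rightharpoonup}
\def\fo{\mathring f}
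\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\begin{center}
{\LARGE Damping of a large Vlasov--Poisson plasma on the torus\\[2mm] by an external magnetic field of arbitrarily small amplitude}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the repulsive Vlasov--Poisson system on the three dimensional torus with an external magnetic field as the only control. Let the initial datum be bounded, nonnegative and compactly supported, but of any size. We show that for every $\eps>0$ there is a divergence-free field with $|B|\le\eps$ under which the electric field tends to zero in $L^2$ and the distribution function approaches the set of homogeneous isotropic equilibria weakly. The control may be chosen to tend to zero as $t\to\infty$. Alternatively, it may be drawn from a probability law that does not depend on the plasma, and then the damping takes place almost surely. These fields are not Lipschitz continuous: their wave number diverges at isolated times. The solution is nevertheless unique. For infinitely smooth fields and classical solutions we obtain decay outside an arbitrarily sparse set of times. The proof rests on a short magnetic burst that lowers the $L^2$-norm of every anisotropic state by a definite amount. No rate of decay and no convergence to a single equilibrium is asserted.

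\medskip
\textit{Keywords}: Vlasov--Poisson equation, magnetic control, global stabilization, Landau damping, anomalous dissipation.
\end{abstract}

\section{Introduction}

On the torus $\TT^3=(\RR/2\pi\ZZ)^3$, a collisionless plasma with a neutralizing background and an external magnetic field $B=B(t,x)$ obeys
\begin{equation}\label{VP}
\begin{cases}
\delt f+v\cdot\delx f+(E+v\times B)\cdot\delv f=0,\qquad f|_{t=0}=\fo,\\[1mm]
E=-\delx\psi,\qquad -\Delta\psi=\rho-\bar\rho,\qquad \rho=\int f\dd v .
\end{cases}
\end{equation}
Here $f=f(t,x,v)\ge0$ is the density in phase space and $\bar\rho$ is the mean value of $\rho$. The magnetic force does no work, so the total energy is conserved for every $B$. A \emph{homogeneous isotropic} state $F(|v|)$ is stationary for every $B$. Hence the most that magnetic stabilization can achieve for all data is to drive the plasma towards the set of these states, and thereby to extinguish the electric field. We prove that this is always possible, and that fields of arbitrarily small amplitude suffice.

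For $B=0$, global classical solutions are due to K.~Pfaffelmoser \cite{pfaffelmoser}, with a simplified proof by J.~Schaeffer \cite{schaeffer}, and on the torus to J.~Batt and G.~Rein \cite{batt-rein}. Decay of $E$, that is, Landau damping, was proved by C.~Mouhot and C.~Villani \cite{mv} for small and very regular perturbations of stable homogeneous states; see also \cite{bmm}. For general data it is false. There are the steady waves of I.~Bernstein, J.~Greene and M.~Kruskal \cite{bgk}, and Z.~Lin and C.~Zeng \cite{lin-zeng} found such waves arbitrarily close to stable states in Sobolev norms of low order.

The magnetic control problem was set up by P.~Knopf \cite{knopf}, who constructed the field-state operator $B\mapsto f_B$ in the whole space and proved that optimal controls exist on a finite time interval. Coils and numerical methods are treated in \cite{knopf-weber,bksw,adfp}. This theory provides a best field of a given strength, but it does not tell how much that field accomplishes. The controllability theorems of O.~Glass \cite{glass} and of O.~Glass and D.~Han-Kwan \cite{ghk} use a source of particles as the control. In \cite{elmy,yoo-hu,lu-wang}, external fields are designed to suppress instabilities of a given equilibrium. We know of no earlier damping theorem that allows arbitrary data together with arbitrarily small controls.

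Let $\eps>0$, and let $\fo\ge0$ be any bounded function with compact support. We will establish the following results.
\begin{itemize}
\item There is a divergence-free field with $|B|\le\eps$ and $\|B(t)\|_\infty\to0$ such that the unique solution of \eqref{VP} satisfies
\[
\|E(t)\|_{L^2}\to0\qquad\text{and}\qquad f(t)-\Pi f(t)\wto0\ \text{ in }L^2\qquad(t\to\infty).
\]
Here $\Pi$ averages over positions and over directions of the velocity. The total time during which $\|E(t)\|_{L^2}>\delta$ is bounded in terms of $\delta$, $\eps$ and bounds on the mass, the energy and the supremum of $\fo$ (Theorem~\ref{MAIN}).
\item No knowledge of the plasma is needed. There is an explicit random field with $|B|\le\eps$, whose law depends on $\eps$ only, for which every such datum is damped almost surely (Theorem~\ref{RANDOM}).
\item If $\fo\in C^1_c$, a $C^\infty$ field with $|B|\le\eps$ makes $E(t)$ small outside an arbitrarily sparse set of times. Moreover, the minimal mean electric energy attainable with such fields tends to zero as the time horizon grows (Theorem~\ref{SMOOTH}).
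\end{itemize}

Some restrictions should be named at once. As in \cite{knopf}, the electric field induced by $\delt B$ is not part of the model. Smallness refers to the amplitude of $B$, and not to the Sobolev norm used in \cite{knopf}. The fields of the first two results are plane waves whose wave number diverges at isolated times. We do not prove that $\Pi f(t)$ converges, and we give no rate.

The proof uses $\|f(t)\|_{L^2}$ as a Lyapunov function. This norm is constant while $B$ is Lipschitz in $x$, but it may drop at a time when the wave number diverges. We construct a \emph{burst} of plane wave pulses that forces such a drop whenever the state is anisotropic in $v$. The first pulse converts anisotropy into a faint spatial oscillation of $f$. The remaining pulses carry this oscillation to infinite frequency in finite time. Since the total drop is finite, the plasma must become isotropic, and a solution that stays isotropic has no electric field.

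The difficulty is that the oscillation is very faint. Moreover, $f$ has no regularity, while $E$ reacts to the control and is bounded uniformly in time only in $W^{1,5/3}$. Two devices keep all errors below the size of the oscillation. First, each burst is tuned to a thin layer of velocities. Second, the particles that a group of pulses fails to shear are removed by a weight whose expectation is exactly one, so that their removal causes no error at all.

Several ingredients have precedents. Mixing in finite time by fields of diverging frequency goes back to M.~Aizenman \cite{aizenman} and N.~Depauw \cite{depauw}, where the whole vector field is at one's disposal. For the Vlasov equation with rough fields, see \cite{cj} on the flow and \cite{bbn} on the conservation of the $L^p$-norms. Lowering the $L^2$-norm as far as possible is the idea behind A.~Shnirelman's minimal flows \cite{shnirelman}. Shears with random phases are used in \cite{pierrehumbert,bxy}, and the propagation of frequency cones is borrowed from hyperbolic dynamics \cite{bt}. In physical terms, the bursts produce pitch angle scattering as in quasilinear theory \cite{ke}.

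\section{Notation and preliminaries}

We write $\cZ=\TT^3\times\RR^3$ and $z=(x,v)$. The $L^p$-norm is $\|\cdot\|_p$, and $\la\cdot,\cdot\ra$ is the inner product of $L^2(\cZ)$. For $x\in\TT^3$, $|x|$ is the distance to $0$. The orthogonal projection of $L^2(\cZ)$ onto the functions of $|v|$ alone is $\Pi$. We put
\[
Jv:=v\times e_3=(v_2,-v_1,0).
\]
We fix an even function $\beta\in C^\infty_c([-2,2];[0,1])$ with $\beta=1$ on $[-1,1]$. We also fix a smooth radial probability density $\phi$ supported in the unit ball of $\RR^3$, and set $\phi_\lambda=\lambda^3\phi(\lambda\,\cdot)$.

For $g=g(x,v)$ let $\rho_g=\int g\dd v$, $j_g=\int vg\dd v$ and $E_g=K*\rho_g$, where $-K$ is the gradient of the Green function of $\TT^3$. Away from the origin $K$ is harmonic, with $|K|\le C|x|^{-2}$ and $|\delx K|\le C|x|^{-3}$.

\begin{defn}
A \textbf{state} is a bounded measurable function $g\ge0$ on $\cZ$ with compact support. For $M>0$, $\cS_M$ is the set of states with
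\[
\|g\|_\infty\le M,\qquad \|g\|_1\le M,\qquad \int|v|^2g\dd z+\|E_g\|_2^2\le M .
\]
\end{defn}

Note that $\cS_M$ imposes no bound on the size of the support. The following estimates are standard consequences of interpolation, of the Calder\'on--Zygmund and Sobolev inequalities, and of the bounds on $K$ (cf.\ \cite{rein}).

\begin{lem}\label{BASIC}
\begin{itemize}
\item[\textnormal{(a)}] For $g\in\cS_M$, $\ \|\rho_g\|_{5/3}+\|j_g\|_{5/4}+\|E_g\|_{W^{1,5/3}}+\|E_g\|_{15/4}\le C(M)$.
\item[\textnormal{(b)}] For any function $\sigma$ on $\TT^3$, $\ \big\||\cdot|^{-2}*\sigma\big\|_\infty\le C\|\sigma\|_{5/3}^{5/9}\|\sigma\|_\infty^{4/9}$.
\item[\textnormal{(c)}] $\int|K(x-a)-K(x-b)|\dd x\le C\mu(|a-b|)$, with the concave function $\mu(r)=r\log(e+1/r)$.
\end{itemize}
\end{lem}

\section{Admissible fields and the field-state operator}

\subsection{The set of admissible fields}

\begin{defn}\label{ADM}
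Let $0<\eps\le1$. The \textbf{set of admissible fields} $\BB_\eps$ consists of all measurable $B\colon[0,\infty[\times\TT^3\to\RR^3$ with $|B|\le\eps$ and $\operatorname{div}_xB=0$ that have the following property. There are times $0=T_0<T_1<\dots\to\infty$ such that $\delx B$ is bounded on $[T_i,T']\times\TT^3$ whenever $T_i<T'<T_{i+1}$.

A \textbf{solution} of \eqref{VP} is a bounded, nonnegative distributional solution that is weakly continuous in $t$ with values in $L^2(\cZ)$, and whose support is bounded on bounded time intervals.
\end{defn}

\begin{com}
The Lipschitz constant may blow up as $t$ increases to some $T_i$, but not as $t$ decreases to it. This asymmetry permits irreversible behavior without destroying uniqueness forward in time.
\end{com}

\subsection{Global solutions}

The next proposition adapts known arguments \cite{schaeffer,batt-rein,knopf,loeper}. We include the proof because the bound on the support must not involve derivatives of $B$.

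\begin{prop}\label{WP}
Let $\fo\in\cS_M$ and $B\in\BB_1$. Then \eqref{VP} has a unique solution $f=f_B$, and the following holds.
\begin{itemize}
\item[\textnormal{(a)}] $f(t)\in\cS_M$ for all $t\ge0$. On each interval $[T_i,T_{i+1}[$ the solution is transported by the measure preserving characteristic flow. The function $t\mapsto\|f(t)\|_2$ is nonincreasing.
\item[\textnormal{(b)}] If $B_j\in\BB_1$ and $B_j\to B$ in $L^1_{loc}$, then $f_{B_j}(t)\wto f_B(t)$ for every $t$, and the electric fields converge uniformly on bounded time intervals.
\item[\textnormal{(c)}] If $B$ is smooth and $\fo\in C^1_c$, then $f$ is a classical solution.
\end{itemize}
\end{prop}

\begin{proof}
\textit{Step 1 -- A bound on the support.} Let $B$ be smooth with $|B|\le1$, and let $\fo\in C^1_c$. A classical solution exists as long as its velocity support stays bounded, and it conserves the energy and all $L^p$-norms (see \cite[Sect.~3.3]{knopf} and \cite{batt-rein}). Fix $t$, and let $P-2$ be the largest speed in the support up to time $t$. By Lemma~\ref{BASIC}, the characteristics in the support satisfy $|\dot V|\le C_*P^{4/3}$ with $C_*=C_*(M)\ge1$. Put $p=P^{1/3}$, and let $I\subset[0,t]$ be an interval with $|I|\le1/(4C_*P)$. On $I$ each velocity changes by at most $p/4$.

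Label the characteristics by their values $z=(x,v)$ at the left endpoint $t'$ of $I$. Single out one of them, $X^*$, with velocity $v^*$ at time $t'$. Then
\[
\int_I|E(s,X^*(s))|\dd s\le C\int f(t',z)\int_I|X(s,z)-X^*(s)|^{-2}\dd s\dd z .
\]
Let $r(v)=P^{1/2}|v|^{-2}|v-v^*|^{-1}$. We split the domain of integration into three parts.

Where $\min\{|v|,|v-v^*|\}\le p$, the spatial density at time $s$ is at most $\min\{\rho,Cp^3\}$. By Lemma~\ref{BASIC}(b) this part contributes at most $C|I|p^{4/3}$.

Next let $\min\{|v|,|v-v^*|\}>p$ and $|X-X^*|\le r(v)$. The current velocity $v'$ satisfies $|v'|,|v'-v^*|\in[p/2,2P]$ and $r(v)\le Cr(v')$. Changing variables along the flow, we bound this part by $C|I|\int r(v')\dd v'\le C|I|P^{1/2}\log P$.

In the remaining part, the lift of $X-X^*$ to $\RR^3$ is a curve of length at most $1$, so it is close to boundedly many lattice points. Its component along $v-v^*$ has speed at least $|v-v^*|/2$. Hence the inner integral is at most $C/(r(v)|v-v^*|)=CP^{-1/2}|v|^2$, and we use the bound on the kinetic energy.

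Altogether $\int_I|E(s,X^*)|\dd s\le CP^{-1/2}\log P$. As $B$ does not change speeds, summation over the intervals gives
\[
P\le P|_{t=0}+C(1+t)P^{1/2}\log P .
\]
Thus $P$ is bounded in terms of $M$, $t$ and the initial support, and the classical solution is global.

\textit{Step 2 -- Existence.} In the general case we mollify $\fo$ and $B$. By Step~1 the approximate solutions have uniformly bounded supports on bounded time intervals. A subsequence converges weakly for every $t$. Its electric fields converge uniformly, because $\delx E$ and $\delt E$ are bounded in every $L^p$, $p<\infty$. The limit is a solution with values in $\cS_M$.

\textit{Step 3 -- Uniqueness.} Let $f,f'$ be two solutions that agree at time $T_i$. Their electric fields are log-Lipschitz by Lemma~\ref{BASIC}(c). So on $[T_i,T']$ they are transported by measure preserving flows $Z,Z'$. By Lemma~\ref{BASIC}(c) and Jensen's inequality, $Q=\int f(T_i)|Z-Z'|\dd z$ satisfies $\dot Q\le C\mu(Q)$. Osgood's lemma gives $Q=0$, and weak continuity gives $f(T_{i+1})=f'(T_{i+1})$. The $L^2$-norm is constant on $[T_i,T_{i+1}[$, and by weak lower semicontinuity it cannot increase at $T_{i+1}$. This proves (a) and (c). The compactness of Step~2 together with uniqueness proves (b).
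\end{proof}

By uniqueness, $f(t)$ depends only on the values of $B$ before time $t$. By (b), it depends measurably on the random parameters introduced below.

\subsection{Regularity of the electric field}

\begin{lem}\label{AVG}
Let $\fo\in\cS_M$ and $B\in\BB_1$. With a constant depending only on $M$,
\begin{itemize}
\item[\textnormal{(a)}] $\|E(t)-E(t')\|_{5/4}\le C|t-t'|$,
\item[\textnormal{(b)}] $\int_I\|E(t)-E(t)*\phi_\lambda\|_1\dd t\le C|I|\lambda^{-10/9}$ for every $\lambda\ge1$ and every interval $I$ with $\lambda^{-1/2}\le|I|\le1$.
\end{itemize}
\end{lem}

Item (a) follows from $\delt\rho+\operatorname{div}j=0$, Lemma~\ref{BASIC}(a) and the Calder\'on--Zygmund inequality. Item (b) is a velocity averaging estimate. Its proof is given in the appendix.

\section{Magnetic bursts and the loss of the $L^2$-norm}

\subsection{The construction of a burst}

Let $q_n=2^{n^3}$ and $N\ge10^4$. The width of the velocity layer is $W:=q_N^{-180}$. For $n\ge N$ we define
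\begin{gather*}
\lambda_n=q_n^{1200},\qquad k_n=q_n\lambda_n,\qquad \tau_n=q_n^{-398}q_N^{-60},\qquad d_n=\frac1{k_nW},\\
m_n=\lambda_nW\tau_n,\qquad \Lambda_n=\frac{k_{n+1}}{k_n},\qquad A_n=\Lambda_nq_n^{-2}.
\end{gather*}
The exponents are not optimized. Stage $n$ of the burst will consist of a pause of length $\tau_n$, followed by $m_n$ pulses of length $d_n$, amplitude $A_n$ and wave number $\lambda_n$. Its task is to raise the frequency of an oscillation of $f$ from about $k_n$ to about $k_{n+1}$. The numbers $\lambda_n,k_n,m_n$ are integers, and
\begin{equation}\label{PAR}
\begin{gathered}
m_nd_n=\frac{\tau_n}{q_n},\qquad \lambda_nd_nW=\frac1{q_n},\qquad A_nd_n\sqrt{m_n}\,\lambda_n\tau_n=\Lambda_n,\qquad A_n\le\frac1{q_n},\\
\frac{\tau_n}W\le q_n^{-278},\qquad \tau_n\ge\lambda_n^{-1/2},\qquad m_n\ge q_n^{562}.
\end{gathered}
\end{equation}
Put $t_N=d_N$, $t_{n+1}=t_n+\tau_n+m_nd_n$ and $s_{n,j}=t_n+\tau_n+(j-1)d_n$. Then $t_\infty:=\lim t_n\le1/q_N$.

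\begin{defn}\label{BURST}
Let $c\in W\ZZ$. Let the phases $\omega_0$ and $\omega_{n,j}$ ($n\ge N$, $1\le j\le m_n$) be independent and uniformly distributed in $[0,2\pi[$. The \textbf{burst of type} $(N,c)$ is the random field $B=b\,e_3$ with
\[
b(t,x)=\begin{cases}
q_N^{-2}\cos\big(k_N(x_1-ct)+\omega_0\big),&0\le t<t_N,\\
A_n\cos\big(\lambda_n(x_1-ct)+\omega_{n,j}\big),& s_{n,j}\le t<s_{n,j}+d_n,\\
0&\text{otherwise.}
\end{cases}
\]
Its \textbf{dissipation} on the state $\fo$ is $\cD_{N,c}:=\|\fo\|_2^2-\|f_B(t_\infty)\|_2^2\ge0$.
\end{defn}

Every realization belongs to $\BB_{1/q_N}$, and the magnetic force is $b\,Jv$. The aim of this section is the following inequality.

\begin{prop}\label{DISS}
Let $M>0$, and let $\varphi\in C^\infty_c(\cZ)$ be supported in $\{v_2\ne0\}$. There are $C$ and $N_0$, depending only on $M$ and $\varphi$, such that for all $N\ge N_0$ and all $\fo\in\cS_M$,
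\[
\big|\la\fo,Jv\cdot\delv\varphi\ra\big|\le Cq_N^{1203}\max_{c\in W\ZZ,\ |c|\le C}\big(\EE\,\cD_{N,c}\big)^{1/2}+Cq_N^{-7}.
\]
\end{prop}

For the rest of this section $M$ and $\varphi$ are fixed, and $N$ is large in terms of them. Constants depend only on $M$, $\varphi$ and the order of the derivatives involved. In stage $n$, the notation $a\lessapprox a'$ means that $a\le C_\gamma q_n^\gamma a'$ for every $\gamma>0$, and $O(q_n^{-\infty})$ denotes a quantity bounded by $C_lq_n^{-l}$ for every $l$. For instance, $\Lambda_n\lessapprox1$ and $n!\lessapprox1$.

Choose $R\ge1$ such that $|v|\le R$ and $|v_2|\ge1/R$ on the support of $\varphi$. Take $\beta_0\in C_c^\infty([-1,1])$ whose integer translates sum to $1$. Then
\[
\varphi=\sum_{c\in W\ZZ,\ |c|\le R+1}\varphi_c,\qquad \varphi_c:=\varphi\;\beta_0\Big(\frac{v_1-c}W\Big).
\]
We fix one value of $c$ and let $f$ be the solution for the burst of type $(N,c)$. Put
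\[
\Omega_N=\{|v|\le R,\ |v_2|\ge\tfrac1R,\ |v_1-c|\le W\},\qquad
\Omega=\{|v|\le2R,\ |v_2|\ge\tfrac1{2R},\ |v_1-c|\le2W\},
\]
and let $\Omega_{n+1}$ be the closed $3W/q_n$-neighborhood of $\Omega_n$. Then $\Omega_n\subset\Omega$ for all $n$, and $|\Omega|\le CW$.

\subsection{The first pulse}

Let $\sinc r=r^{-1}\sin r$, which is positive on $[-1,1]$. We define
\[
\chi:=\frac{\varphi_c}{\sinc((v_1-c)/W)},\qquad
u(t,x,v):=\chi(x-tv,v)\cos\big(k_N(x_1-tv_1)+\omega_0\big),\qquad u_N:=u(t_N).
\]

\begin{lem}\label{FIRST}
$\ \EE\la f(t_N),u_N\ra=\frac12q_N^{-1023}\la\fo,Jv\cdot\delv\varphi_c\ra+O\big(Wq_N^{-1030}\big)$.
\end{lem}

\begin{proof}
Write $k=k_N$, $d=d_N=t_N=q_N^{-1021}$ and $E_0=E(0)$. The function $u$ solves the free transport equation, is supported in $\TT^3\times\Omega_N$, and has expectation zero. Since $kd=1/W$, it satisfies $|\delx^\alpha\delv^{\alpha'}u|\le Ck^{|\alpha|}W^{-|\alpha'|}$ for $0\le t\le d$. By the Vlasov equation and Lemma~\ref{AVG}(a),
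\[
\EE\la f(d),u_N\ra=\EE\int_0^d\la f(t),g^t\ra\dd t+O(d^2),\qquad g^t:=(E_0+b(t)Jv)\cdot\delv u(t).
\]
For $0\le s\le t$ put $g^t_s(x,v)=g^t(x+(t-s)v,v)$. Using the Vlasov equation once more,
\[
\la f(t),g^t\ra-\la\fo,g^t_0\ra=\int_0^t\big\la f(s),(E(s)+b(s)Jv)\cdot\delv g^t_s\big\ra\dd s .
\]
Here $|\delv g^t_s|\le CW^{-2}\big(1+|E_0|+|\delx E_0|\big)(x+(t-s)v)$. We apply H\"older's inequality in $x$, with $E(s)\in L^{15/4}$ and $\delx E_0\in L^{5/3}$, and then integrate over $v\in\Omega_N$. This bounds the right-hand side by $Cd/W$.

Finally, $\fo$ and $E_0$ are deterministic, so
\[
\EE g^t=\tfrac12q_N^{-2}\,Jv\cdot\delv\big[\chi(x-tv,v)\cos(kt(v_1-c))\big],
\]
and therefore
\[
\EE\la\fo,g^t_0\ra=\tfrac12q_N^{-2}\big\la\fo,Jv\cdot\delv[\chi\cos(kt(v_1-c))]\big\ra+O(d).
\]
Since $\int_0^d\chi\cos(kt(v_1-c))\dd t=d\,\varphi_c$, the assertion follows with the error $Cd^2/W\le CWq_N^{-1030}$.
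\end{proof}

\subsection{Frequency filters and weights}

We now define the class of oscillations that is handed from stage to stage. Let $h_n=(n!)^3$. Let $p_n$ be the real Schwartz function on $\RR^6$ with Fourier transform
\[
\hat p_n(\xi)=\big[\beta(\xi_1/h_n)-\beta(2h_n\xi_1)\big]\prod_{i=2}^6\beta(h_n^2\xi_i),\qquad\xi=(\xi_x,\xi_v)\in\RR^6 .
\]
It equals $1$ on $\cC_n$ and vanishes outside $\cC_n'$, where
\[
\cC_n=\Big\{\tfrac1{h_n}\le|\xi_1|\le h_n,\ \max_{i\ge2}|\xi_i|\le h_n^{-2}\Big\},\qquad
\cC_n'=\Big\{\tfrac1{2h_n}\le|\xi_1|\le2h_n,\ \max_{i\ge2}|\xi_i|\le2h_n^{-2}\Big\}.
\]
We have $\|p_n\|_1\le C_0$ with an absolute constant, and every Schwartz seminorm of $p_n$ is $\lessapprox1$. Hence the truncation $p_n^\flat(\zeta):=p_n(\zeta)\beta(q_n^{-1/4}|\zeta|)$ differs from $p_n$ by $O(q_n^{-\infty})$ in every such seminorm. We set
\[
\Sigma_n\zeta:=\Big(\frac{\zeta_x}{k_n},\frac{\zeta_v}{k_n\tau_n}\Big),\qquad
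\cP_ng(z):=\int p_n^\flat(\zeta)\,g(z-\Sigma_n\zeta)\dd\zeta .
\]
The norm of $\cP_n$ on $L^1$ and on $L^\infty$ is at most $C_0$. The function $u_N$ passes the first filter:
\begin{equation}\label{START}
\|u_N-\cP_Nu_N\|_1=O(q_N^{-\infty}).
\end{equation}
Indeed, $u_N=\re(a\,e^{ik_Nx_1})$ with $|D^la|\le CW^{-l}$, and $|\Sigma_N\zeta|\le W/q_N$ on the support of $p_N^\flat$. Since $\hat p_N=1$ near $(1,0,\dots,0)$, the integral $\int p_N(\zeta)e^{-i\zeta_1}\zeta^\alpha\dd\zeta$ is $1$ for $\alpha=0$ and $0$ otherwise. Taylor expansion of $a$ now gives \eqref{START}.

Consider stage $n$, that is, the interval $I_n=[t_n,t_{n+1}]$. Let $\cF_n$ be the $\sigma$-algebra of the phases used before time $t_n$. Let $Z_n$ be the characteristic flow from $t_n$ to $t_{n+1}$. We compare it with the flow $\tilde Z(t,z)=(\tilde X,\tilde V)(t,z)$, $\tilde Z(t_n,z)=z$, of the system
\[
\dot x=v,\qquad\dot v=\tilde E(t,x)+b(t,x)Jv,\qquad\tilde E:=E*\phi_{\lambda_n}.
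\]
Here $E$ is the field of the actual solution $f$. We write $\tilde Z_n=\tilde Z(t_{n+1},\cdot)$. Both flows preserve measure. The phases that a particle encounters, and their normalized sums, are
\[
\alpha_j(z):=\lambda_n\big(\tilde X_1(s_{n,j},z)-cs_{n,j}\big)+\omega_{n,j},\qquad
S_j(z):=\frac1{\sqrt{m_n}}\sum_{l=1}^je^{i\alpha_l(z)} .
\]
The point $\tilde X(s_{n,j},z)$ depends only on phases used before time $s_{n,j}$. Thus, for every fixed $z$ and conditionally on $\cF_n$, the angles $\alpha_1(z),\dots,\alpha_{m_n}(z)$ are independent and uniform modulo $2\pi$. This holds no matter how $E$ reacts to the pulses. In particular,
\[
\nu_n:=\EE\big[1-\beta\big(n^2\im S_{m_n}(z)\big)\,\big|\,\cF_n\big]
\]
is a deterministic number that does not depend on $z$. The Berry--Esseen theorem gives $\nu_n\ge1-Cn^{-2}$. Consequently the weight $w_n(z):=\nu_n^{-1}\big[1-\beta(n^2\im S_{m_n}(z))\big]$ satisfies
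\begin{equation}\label{WEIGHT}
0\le w_n\le1+Cn^{-2}\le2,\qquad\EE[w_n(z)\,|\,\cF_n]=1\quad\text{for every }z .
\end{equation}
We define the weighted transport operators
\[
\cT_ng:=(w_ng)\circ Z_n^{-1},\qquad\tilde\cT_ng:=(w_ng)\circ\tilde Z_n^{-1}.
\]

\subsection{The analysis of one stage}

In this subsection $n\ge N$ is fixed, and we drop the index $n$ from $q,\lambda,k,\tau,d,m,\Lambda,A,h,I,w$ and $s_{n,j}$. Let $G(t,x)=\lambda^3\int_{|y-x|\le2/\lambda}|\delx E(t,y)|\dd y$. Then $\|G(t)\|_{5/3}\le C$, and
\begin{equation}\label{GG}
|D_x^l\tilde E(t,y)|\le C\lambda^{l-1}G(t,x)\qquad\text{for }l\ge1,\ |y-x|\le1/\lambda .
\end{equation}
Let $\cG$ be the random set of all $z\in\TT^3\times\Omega_n$ with
\begin{equation}\label{GOOD}
\int_I|\tilde E(t,\tilde X(t,z))|\dd t\le\frac Wq,\qquad
\tau\int_IG(t,\tilde X(t,z))\dd t\le\frac1q,\qquad
\max_{j\le m}|S_j(z)|\le n^2 .
\end{equation}

\begin{lem}\label{BAD}
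$\ \EE\,\big|(\TT^3\times\Omega_n)\setminus\cG\big|\le CWq^{-1038}$. For $z\in\cG$ we have $\int_I|\delt\tilde V(t,z)|\dd t\le2W/q$.
\end{lem}

\begin{proof}
While $\tilde V\in\Omega$, the magnetic force changes the velocity by at most $2RA\tau/q<W/q$ in total. So $\tilde V$ stays in $\Omega$ up to the first time $t^*(z)\le t_{n+1}$ at which the integral of $|\tilde E|$ reaches $W/q$ or the stage ends. This proves the second assertion. By H\"older's inequality, preservation of measure and Lemma~\ref{BASIC}(a),
\[
\int_{\TT^3\times\Omega_n}\Big(\int_{t_n}^{t^*(z)}|\tilde E(t,\tilde X)|\dd t\Big)^{15/4}\dd z
\le|I|^{11/4}\int_I\int_{\TT^3\times\Omega}|\tilde E|^{15/4}\dd z\dd t\le CW\tau^{15/4}.
\]
Hence, by \eqref{PAR}, the first condition in \eqref{GOOD} fails on a set of measure at most $CW(q\tau/W)^{15/4}\le CWq^{-1038}$. In the same way, the set where the first condition holds and the second fails has measure at most $CW(q\tau^2)^{5/3}\le CWq^{-1325}$. For fixed $z$, the maximal form of Hoeffding's inequality shows that the third condition fails with probability at most $4e^{-n^4/4}=O(q^{-\infty})$.
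\end{proof}

Near a point of $\cG$, the stage acts as a free flight followed by a strong shear. To state this, fix $z_0\in\cG$ with trajectory $(X^0,V^0)=\tilde Z(\cdot,z_0)$, lifted to $\RR^6$. For $\eta=(\eta_x,\eta_v)$ with $|\eta|\le1/4$ put
\[
z(\eta)=z_0+\Big(\frac{\eta_x}\lambda,\frac{\eta_v}{\lambda\tau}\Big),\qquad
\Phi_t(\eta)=(Y,U):=\Big(\lambda\big(\tilde X(t,z(\eta))-X^0(t)\big),\ \lambda\tau\big(\tilde V(t,z(\eta))-V^0(t)\big)\Big).
\]

\begin{lem}\label{LOCAL}
Let $z_0\in\cG$, $\sigma:=\im S_m(z_0)$ and $v^+:=V^0(t_{n+1})$.
\begin{itemize}
\item[\textnormal{(a)}] For every $l$, the $C^l$-norms on $\{|\eta|\le1/4\}$ of $\Phi_t$ ($t\in I$), of $S_m(z(\cdot))$ and of $w(z(\cdot))$ are $\lessapprox1$.
\item[\textnormal{(b)}] $L:=D\Phi_{t_{n+1}}(0)$ satisfies $|L-L_0|\lessapprox1/q$, where
\[
L_0\eta=\big(\eta_x+\eta_v,\ \eta_v-\Lambda\sigma\,((\eta_x+\eta_v)\cdot e_1)\,Jv^+\big).
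\]
\end{itemize}
\end{lem}

\begin{proof}
\textit{Step 1 -- The signal seen by the particle.} During pulse $j$ let $\alpha(t)=\lambda(X^0_1(t)-ct)+\omega_{n,j}$. Put $\Gamma(t)=0$ for $t\le s_1$ and $\Gamma(t)=(d\sqrt m)^{-1}\int_{s_1}^te^{i\alpha(s)}\dd s$ afterwards. With $S_j=S_j(z_0)$ and $S_0=0$,
\[
\Gamma(s_j+d)=\sum_{l\le j}\gamma_l\,(S_l-S_{l-1}),\qquad
\gamma_l=\frac1d\int_0^d\exp\Big(i\lambda\int_0^r\big(V^0_1(s_l+r')-c\big)\dd r'\Big)\dd r .
\]
By \eqref{PAR} and Lemma~\ref{BAD}, $|\gamma_l-1|\le2\lambda dW=2/q$ and $\sum_l|\gamma_{l+1}-\gamma_l|\le2\lambda d\int_I|\dot V^0|\dd t\le1/q$. Summation by parts gives $|\Gamma(s_j+d)-S_j|\le Cn^2/q$. Within one pulse $\Gamma$ changes by at most $m^{-1/2}$. Thus
\begin{equation}\label{GAMMA}
|\Gamma(t)|\le2n^2\ \text{ on }I,\qquad|\Gamma(t_{n+1})-S_m(z_0)|\lessapprox1/q .
\end{equation}

\textit{Step 2 -- The relative motion.} By the third identity in \eqref{PAR}, the pair $(Y,U)$ satisfies $\dot Y=U/\tau$ and
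\[
\dot U=\lambda\tau\big[\tilde E(t,X^0+Y/\lambda)-\tilde E(t,X^0)\big]+b(t,X^0+Y/\lambda)\,JU+\Lambda\re\big\{\dot\Gamma\,(e^{iY_1}-1)\big\}JV^0 .
\]
We remove the last term by the substitution
\begin{equation}\label{SUB}
U=U'+\Lambda\re\big\{\Gamma(t)(e^{iY_1}-1)\big\}JV^0(t).
\end{equation}
With $U$ understood as this function of $(t,Y,U')$, we obtain
\begin{align*}
\dot U'={}&\lambda\tau\big[\tilde E(t,X^0+Y/\lambda)-\tilde E(t,X^0)\big]+b(t,X^0+Y/\lambda)\,JU\\
&-\Lambda\re\big\{i\Gamma e^{iY_1}\big\}\frac{U_1}\tau\,JV^0-\Lambda\re\big\{\Gamma(e^{iY_1}-1)\big\}J\dot V^0 .
\end{align*}
We take the $C^l$-norm of each term on $\{|(Y,U')|\le1\}$ and integrate it over $I$. The first term gives at most $C/q$, by \eqref{GG} and \eqref{GOOD}. The second and the third are $\lessapprox1/\tau$ and vanish outside $[s_1,t_{n+1}]$, an interval of length $\tau/q$. So they give $\lessapprox1/q$, and so does the right-hand side $U/\tau$ of the $Y$-equation on that interval. The fourth term gives $\lessapprox W/q$ by Lemma~\ref{BAD}.

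Hence the system for $(Y,U')$ is the linear system $\dot Y=\mathbf 1_{[t_n,s_1]}U'/\tau$, $\dot U'=0$, plus a perturbation of norm $\lessapprox1/q$ in $L^1(I;C^l)$ for every $l$. The linear flow maps $\{|\eta|\le1/4\}$ into the ball of radius $1/2$. By Gronwall's lemma, applied also to the differentiated equations, $(Y,U')$ differs from the linear flow by $\lessapprox1/q$ in $C^l$, uniformly on $I$. At time $t_{n+1}$ the linear flow is $(\eta_x+\eta_v,\eta_v)$. Now \eqref{SUB} and \eqref{GAMMA} give (b) and the bound on $\Phi_t$.

\textit{Step 3 -- The weight.} We have $S_m(z(\eta))=\sum_j(S_j-S_{j-1})\,e^{iY_1(s_j,\eta)}$. Summation by parts bounds the $C^l$-norm of this sum by $Cn^2\big(1+\int_{s_1}^{t_{n+1}}\|\dot Y\|_{C^l}\dd t\big)\lessapprox1$. The bound on $w$ follows from the chain rule.
\end{proof}

The following lemma is the core of the construction. It says that the weighted transport maps the range of $\cP_n$ into the range of $\cP_{n+1}$, up to an error far below the main term of Lemma~\ref{FIRST}.

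\begin{lem}\label{STAGE}
Let $g$ be an $\cF_n$-measurable random function with $|g|\le1$ and support in $\TT^3\times\Omega_n$. Then there is an $\cF_{n+1}$-measurable random function $g'$ with $|g'|\le2C_0$ and support in $\TT^3\times\Omega_{n+1}$ such that
\[
\EE\,\|\cT_n\cP_ng-\cP_{n+1}g'\|_1\le W\,q_N^{-1030}\,q_n^{-1}.
\]
\end{lem}

\begin{proof}
Let $g_0=\cP_n(\mathbf 1_\cG\,g)$ and $g'=\tilde\cT_ng_0$, so that $|g'|\le2C_0$. The function $g_0$ is a superposition of the \emph{packets} $|\det\Sigma_n|^{-1}p_n^\flat(\Sigma_n^{-1}(\cdot-z_0))$ with respect to the measure $g(z_0)\dd z_0$ on $\cG$. Since $z(\eta)=z_0+\Sigma_n(q\eta)$, each packet is supported in $\{|\eta|\le2q^{-3/4}\}$, where Lemma~\ref{LOCAL} applies. Trajectories starting there satisfy $|\tilde V-V^0|\lessapprox1/(\lambda\tau)=W/m$. Together with Lemma~\ref{BAD}, this shows that their velocities stay in $\Omega_{n+1}$. So $g'$ has the required support. We estimate the three terms of
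\[
\cT_n\cP_ng-\cP_{n+1}g'=\cT_n(\cP_ng-g_0)+(\cT_n-\tilde\cT_n)g_0+(g'-\cP_{n+1}g').
\]

\textit{Step 1 -- The bad set.} By Lemma~\ref{BAD}, $\EE\|\cT_n(\cP_ng-g_0)\|_1\le CWq^{-1038}$.

\textit{Step 2 -- The rough part of the electric field.} Let $\tilde g(t)=(wg_0)\circ\tilde Z(t,\cdot)^{-1}$, which is supported in $\TT^3\times\Omega$. As $\det D\Phi_t=1$, Lemma~\ref{LOCAL}(a) also bounds $(D\Phi_t)^{-1}$. Therefore $|\delv\tilde g(t)|\lessapprox k\tau$. The derivative of $\tilde g$ along the true characteristics is $(E-\tilde E)\cdot\delv\tilde g$. Hence Lemma~\ref{AVG}(b) yields
\[
\|(\cT_n-\tilde\cT_n)g_0\|_1\le\int_I\|(E-\tilde E)\cdot\delv\tilde g\|_1\dd t\lessapprox k\tau\cdot W\cdot\tau\lambda^{-10/9}=Wq\,\tau^2\lambda^{-1/9}.
\]
So this term is at most $CWq^{-928}q_N^{-120}$.

\textit{Step 3 -- The image of one packet.} Fix $z_0\in\cG$. We work on $\RR^6$, since periodization commutes with convolution and does not increase $L^1$-norms. We use the coordinate $\zeta$ given by $z=z_0+\Sigma_n\zeta$ before the stage and by $z=\tilde Z_n(z_0)+\Sigma_n\zeta$ after it. The flow becomes $\Psi(\zeta)=q\,\Phi_{t_{n+1}}(\zeta/q)$, the weight satisfies $|D_\zeta^lw|\lessapprox q^{-l}$, and the image of the packet is $H=(w\,p_n^\flat)\circ\Psi^{-1}$. We claim that
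\begin{equation}\label{CLAIM}
\|H-\cP_{n+1}H\|_{L^1(\mathrm d\zeta)}=O(q^{-\infty}).
\end{equation}
On the packet, $S_m$ varies by at most $q^{-1/2}$. If $|\sigma|<1/(2n^2)$, then $w$ vanishes there and $H=0$. So we may assume that
\begin{equation}\label{SIG}
1/(2n^2)\le|\sigma|\le n^2 .
\end{equation}

By Lemma~\ref{LOCAL}(a) and the inverse function theorem, $\Psi^{-1}(L\zeta)=\zeta+r(\zeta)$ on the ball $\{|\zeta|\le q^{1/3}\}$. Here $r(0)=0$, $Dr(0)=0$ and $|D^lr|\lessapprox q^{1-l}$ for $l\ge2$. In particular $|r|\lessapprox q^{-1/3}$. The function $H\circ L$ is supported in this ball, and there
\[
H(L\zeta)=w(\zeta+r(\zeta))\;p_n(\zeta+r(\zeta))+O(q^{-\infty}).
\]
Given $l$, we expand $p_n$ around $\zeta$ to order $l$. We also replace $r(\zeta)$ and $w(\zeta+r(\zeta))$ by their Taylor polynomials of order $l$ at the origin. The error on the ball is $\lessapprox q^{-l/3}$. The result has the form
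\[
H_l(\zeta)=\sum_{|\alpha|\le l}Q_\alpha(\zeta)\,\partial^\alpha p_n(\zeta),
\]
with polynomials $Q_\alpha$ of bounded degree and with coefficients $\lessapprox1$. Outside the ball, $H_l$ is $O(q^{-\infty})$ in $L^1$. Hence $\|H-H_l\circ L^{-1}\|_1\lessapprox q^{2-l/3}$. Differentiation and multiplication by polynomials do not enlarge the support of the Fourier transform. Therefore the Fourier transform of $H_l\circ L^{-1}$ is supported in $L^{-T}\cC_n'$.

\textit{Step 4 -- The new frequencies.} A direct computation gives
\[
L_0^{-T}\xi=\big(\xi_x+\Lambda\sigma\,((\xi_v-\xi_x)\cdot Jv^+)\,e_1,\ \xi_v-\xi_x\big),
\]
and $|L^{-T}-L_0^{-T}|\lessapprox1/q$ by Lemma~\ref{LOCAL}(b). Let $\xi\in\cC_n'$ and $\xi^+=L^{-T}\xi$. Then $(\xi_v-\xi_x)\cdot Jv^+=-\xi_1v_2^++O(h^{-2})$, and $1/(2R)\le|v_2^+|\le2R$. Since $\Lambda\ge2^{n^2}$ and $h=(n!)^3$, \eqref{SIG} implies
\[
\frac1{Cn^2h}\le\frac{|\xi_1^+|}\Lambda\le Cn^2h,\qquad|\xi_i^+|\le Ch\quad(i\ge2).
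\]
Let $\Lambda'=k_{n+1}\tau_{n+1}/(k\tau)\ge2^{n^2}$. As $h_{n+1}=(n+1)^3h$, it follows that $(\xi_x^+/\Lambda,\ \xi_v^+/\Lambda')\in\cC_{n+1}$.

Up to an operator of norm $O(q^{-\infty})$ on $L^1$, the filter $\cP_{n+1}$ acts in the coordinate $\zeta$ as the Fourier multiplier $\hat p_{n+1}(\xi_x/\Lambda,\xi_v/\Lambda')$. This multiplier leaves $H_l\circ L^{-1}$ unchanged. Since $l$ was arbitrary, \eqref{CLAIM} is proved. Integration over $z_0\in\cG$ gives $\|g'-\cP_{n+1}g'\|_1=W\,O(q^{-\infty})$.

Because $q\ge q_N$ and $N$ is large, the three errors add up to at most $Wq_N^{-1030}q^{-1}$.
\end{proof}

\subsection{The dissipation inequality}

\begin{proof}[Proof of Proposition~\ref{DISS}]
Define $\theta_N=u_N$ and $\theta_{n+1}=\cT_n\theta_n$. Since $f$ is transported by $Z_n$, we have $\la f(t_{n+1}),\theta_{n+1}\ra=\la f(t_n),w_n\theta_n\ra$. Both $f(t_n)$ and $\theta_n$ are $\cF_n$-measurable. Thus \eqref{WEIGHT} and the convergence of $\prod(1+Cn^{-2})$ give
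\begin{equation}\label{MART}
\EE\la f(t_n),\theta_n\ra=\EE\la f(t_N),u_N\ra,\qquad\|\theta_n\|_2\le C\qquad(n\ge N).
\end{equation}

Starting from $u_N$, repeated use of Lemma~\ref{STAGE} produces functions $u_n$ supported in $\TT^3\times\Omega_n$ with $|u_n|\le C(2C_0)^{n-N}$ and
\[
\EE\|\theta_{n+1}-\cP_{n+1}u_{n+1}\|_1\le(1+Cn^{-2})\,\EE\|\theta_n-\cP_nu_n\|_1+C(2C_0)^{n-N}Wq_N^{-1030}q_n^{-1}.
\]
With \eqref{START} we conclude that $\EE\|\theta_n-\cP_nu_n\|_1\le CWq_N^{-1030}$ for all $n\ge N$. Moreover, $\int p_n=0$, and $|\Sigma_n\zeta|\le1/q_n$ on the support of $p_n^\flat$. So for $g\in C^1_b(\cZ)$,
\[
|\la g,\cP_nu_n\ra|\le C(2C_0)^{n}q_n^{-1}\|g\|_{C^1_b}\to0\qquad(n\to\infty).
\]

Let $f_\infty=f(t_\infty)$, and let $g$ be a mollification of $f_\infty$ at a fixed scale, so that $0\le g\le M$. We decompose
\[
\la f(t_n),\theta_n\ra=\la f(t_n)-f_\infty,\theta_n\ra+\la f_\infty-g,\theta_n\ra+\la g,\theta_n-\cP_nu_n\ra+\la g,\cP_nu_n\ra .
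\]
Since $\|f(t_n)\|_2=\|\fo\|_2$ and $f(t_n)\wto f_\infty$, we have $\|f(t_n)-f_\infty\|_2^2\to\cD_{N,c}$. We take expectations, let $n\to\infty$, and then remove the mollification. By \eqref{MART} and dominated convergence,
\[
|\EE\la f(t_N),u_N\ra|\le C(\EE\,\cD_{N,c})^{1/2}+CWq_N^{-1030}.
\]
Lemma~\ref{FIRST} turns this into
\[
|\la\fo,Jv\cdot\delv\varphi_c\ra|\le Cq_N^{1023}(\EE\,\cD_{N,c})^{1/2}+CWq_N^{-7}.
\]
It remains to sum over the at most $C/W=Cq_N^{180}$ values of $c$.
\end{proof}

\section{Damping by weak magnetic fields}

\subsection{Anisotropy and rigidity}

Let $O$ be one of the $24$ rotations that preserve $\ZZ^3$, and write $(g\circ O)(x,v)=g(Ox,Ov)$. If $f$ solves \eqref{VP} with the field $OB(t,O^{-1}x)$, then $f\circ O$ solves it with the field $B$. Rotating the burst of type $(N,c)$ in this way defines the \emph{burst of type} $(N,c,O)$. Its amplitude and its duration are at most $1/q_N$.

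Choose a countable dense set of test functions in $C_c^\infty(\cZ\cap\{v_2\ne0\})$. Let $(\varphi_i,O_i)_{i\ge1}$ enumerate all pairs of such a function and such a rotation. The \emph{anisotropy} of $g\in L^2(\cZ)$ is
\[
\cA(g):=\sum_{i\ge1}2^{-i}\min\big\{1,\ |\la g\circ O_i,Jv\cdot\delv\varphi_i\ra|\big\}\in[0,1].
\]
This functional is sequentially weakly continuous. If $\cA(g)=0$, then $g$ is invariant under rotations of $v$ about each coordinate axis, so $g$ depends only on $x$ and $|v|$. Along a solution with $\fo\in\cS_M$ and $B\in\BB_1$, each summand is Lipschitz in $t$ by the Vlasov equation. Hence there is a modulus of continuity $\varpi$, depending only on $M$, with
\begin{equation}\label{MOD}
|\cA(f(t))-\cA(f(t'))|\le\varpi(|t-t'|).
\end{equation}

\begin{cor}\label{GAIN}
For all $M,\delta,\eps>0$ there are $\kappa=\kappa(M,\delta,\eps)>0$ and a finite set of types $(N,c,O)$ with $1/q_N\le\eps$ that have the following property. For every $g\in\cS_M$ with $\cA(g)\ge\delta$, at least one of these bursts has expected dissipation at least $\kappa$ on $g$.
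\end{cor}

\begin{proof}
There is an index $i\le i_0(\delta)$ with $|\la g\circ O_i,Jv\cdot\delv\varphi_i\ra|\ge\delta/2$. Apply Proposition~\ref{DISS} to $\varphi_1,\dots,\varphi_{i_0}$, with $N$ so large that $1/q_N\le\eps$ and $Cq_N^{-7}\le\delta/4$.
\end{proof}

In three dimensions there are no isotropic electrostatic waves; cf.\ \cite{ng}. The next lemma is the form of this fact that we need.

\begin{lem}\label{RIGID}
Let $f_j$ be solutions with data in $\cS_M$, fields $B_j\in\BB_1$ and electric fields $E_j$. If $\sup_{0\le t\le1}\cA(f_j(t))\to0$, then $\|E_j(0)\|_2\to0$ and $f_j(0)-\Pi f_j(0)\wto0$.

In particular, for every $\delta>0$ there is $\delta'=\delta'(M,\delta)>0$ such that every solution of this class with $\cA(f)\le\delta'$ on $[t,t+1]$ satisfies $\|E(t)\|_2\le\delta$.
\end{lem}

\begin{proof}
It suffices to argue along a subsequence. By the Arzel\`a--Ascoli theorem we may assume that $f_j(t)\wto f(t)$ for all $t\in[0,1]$, where $f$ is weakly continuous. The limit inherits the bounds that define $\cS_M$ and those of Lemma~\ref{BASIC}(a). The bound on the kinetic energy gives $\rho_{f_j}(t)\wto\rho:=\rho_f(t)$. Since $W^{1,5/3}(\TT^3)$ embeds compactly into $L^2$, $E_j(t)\to E(t):=E_{f(t)}$ in $L^2$ for every $t$. Also $\cA(f(t))=0$, so $f$ depends only on $(t,x,|v|)$.

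The functions $f_j$ and $(E_j+v\times B_j)f_j$ are bounded in $L^2_{loc}$. By the averaging lemma of R.~DiPerna and P.-L.~Lions \cite{dl}, the averages $\int f_j\vartheta\dd v$ therefore converge strongly in $L^2(]0,1[\times\TT^3)$ for every test function $\vartheta(t,x,v)$. In particular $\int f_j\,(v\times e_l)\cdot\delv\vartheta\dd v\to0$ strongly for $l=1,2,3$, and the magnetic term disappears in the limit. Thus
\[
\delt f+v\cdot\delx f+\delv\cdot(Ef)=0 .
\]
The first term is even in $v$ and the other two are odd. So $f$ is independent of $t$, and $v\cdot\delx f+\delv\cdot(Ef)=0$.

We multiply this equation by $3v_l/(|v|^2+a^2)$ and integrate in $v$. This is allowed because $|v|f$ and $|E|f$ are integrable. Using isotropy and letting $a\to0$, we obtain
\[
\delx\rho=\sigma E,\qquad\sigma:=\int\frac f{|v|^2}\dd v,\qquad0\le\sigma\le C\rho^{1/3}.
\]
Now $\sigma\in L^5$ and $E\in L^{15/4}$, so $\sigma E\in L^2$ and $\rho\in H^1$. It follows that
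\[
0\le\int\sigma|E|^2\dd x=\int\delx\rho\cdot E\dd x=-\int(\rho-\bar\rho)^2\dd x .
\]
Hence $E=0$ and $v\cdot\delx f=0$. Expanding in a Fourier series in $x$, we see that $f$ is independent of $x$. That is, $f=\Pi f$. The second assertion follows from the first by contradiction.
\end{proof}

\subsection{Global damping}

\begin{thm}\label{MAIN}
Let $M>0$, $0<\eps\le1$ and $\fo\in\cS_M$. There is a field $B\in\BB_\eps$ with $\|B(t)\|_\infty\to0$ such that the solution of \eqref{VP} satisfies
\begin{equation}\label{DAMP}
\|E(t)\|_2\to0\qquad\text{and}\qquad f(t)-\Pi f(t)\wto0\ \text{ in }L^2(\cZ)\qquad\text{as }t\to\infty .
\end{equation}
Moreover, for every $\delta>0$,
\[
\big|\{t\ge0:\|E(t)\|_2>\delta\}\big|\le\Theta(M,\eps,\delta),
\]
with a finite constant that does not depend on $\fo\in\cS_M$.
\end{thm}

\begin{proof}
Let $T_0=0$, and suppose that $B$ has been defined up to time $T_j$. Let $\delta_j$ be the largest number in $\{0\}\cup\{1,\frac12,\frac14,\dots\}$ that does not exceed $\cA(f(T_j))$, and put
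\[
T_{j+1}=T_j+\max\{\delta_j,\ 1/(j+1)\}.
\]
If $\delta_j=0$, let $B=0$ on $[T_j,T_{j+1}[$. Otherwise Corollary~\ref{GAIN} provides a realization of a burst, with amplitude and duration at most $\eps\delta_j$, whose dissipation on $f(T_j)$ is at least $\kappa(M,\delta_j,\eps\delta_j)$. We start this burst at time $T_j$. Since $T_j\to\infty$, this defines a field $B\in\BB_\eps$.

The total dissipation is at most $\|\fo\|_2^2\le M^2$. So each positive value $a$ occurs at most $M^2/\kappa(M,a,\eps a)$ times in the sequence $(\delta_j)$. In particular $\delta_j\to0$, and hence $\|B(t)\|_\infty\to0$. By \eqref{MOD},
\[
\cA(f(t))\le2\delta_j+\varpi\big(\max\{\delta_j,1/(j+1)\}\big),\qquad T_j\le t\le T_{j+1}.
\]
Therefore, for each $\delta'>0$, the set $\{t:\cA(f(t))>\delta'\}$ is covered by intervals of length at most $1$ whose number is bounded in terms of $M$, $\eps$ and $\delta'$. Both assertions now follow from Lemma~\ref{RIGID}.
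\end{proof}

\begin{com}
The theorem applies, for example, to perturbed two-stream states and to Bernstein--Greene--Kruskal waves of any amplitude, provided they are bounded and compactly supported. Since every state $F(|v|)$ is stationary for all fields, none of these states can be omitted from the set of possible limits.
\end{com}

The control just constructed observes the state. This can be avoided by launching bursts at random. Fix $0<\eps\le1$ and a probability distribution that gives positive weight to each of the countably many types $(N,c,O)$ with $1/q_N\le\eps$, and no weight to the others. Let $T_1<T_2<\dots$ be a Poisson process of unit rate. At each time $T_i$ we draw a type and a family of phases, independently of everything else. We start the corresponding burst at $T_i$, and abandon it at $T_{i+1}$ if it is still running. Before $T_1$ the field is zero. This defines a random field $B^\eps$ that lies in $\BB_\eps$ almost surely. Its law does not depend on the plasma.

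\begin{thm}\label{RANDOM}
For every $0<\eps\le1$ and every state $\fo$, the solution of \eqref{VP} with the field $B^\eps$ satisfies \eqref{DAMP} almost surely. If $\fo\in\cS_M$, the expected measure of $\{t\ge0:\|E(t)\|_2>\delta\}$ is bounded in terms of $M$, $\delta$ and the law of $B^\eps$.
\end{thm}

\begin{proof}
Let $\fo\in\cS_M$ and $a>0$. Choose $0<h\le1$ with $\varpi(h)\le a$. Let $\kappa=\kappa(M,a,\eps)$, and let $\pi_0>0$ be the smallest probability of the finitely many types in Corollary~\ref{GAIN}.

Fix $j\in\NN_0$, and let $T'<T''$ be the first two Poisson times after $jh$. The waiting times $T'-jh$ and $T''-T'$, and the type and the phases drawn at $T'$, are independent of each other and of all earlier choices. Suppose that $\cA(f(jh))\ge2a$ and $T'\le jh+h$. Then $\cA(f(T'))\ge a$. With probability at least $\pi_0$, the type drawn at $T'$ has expected dissipation at least $\kappa$ on $f(T')$. If $T''-T'>1$, the burst is completed. As the $L^2$-norm never increases,
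\[
\EE\big[\|f(jh)\|_2^2-\|f(jh+h+1)\|_2^2\big]\ge(1-e^{-h})\,e^{-1}\pi_0\,\kappa\;\PP\big(\cA(f(jh))\ge2a\big).
\]
The sum of the left-hand sides over $j$ is at most $(2+1/h)M^2$. So the expected number of indices $j$ with $\cA(f(jh))\ge2a$ is bounded uniformly over $\cS_M$. By \eqref{MOD}, the corresponding intervals $[jh,jh+h]$ cover the set $\{t:\cA(f(t))>3a\}$. Letting $a$ run through a null sequence, we find that $\cA(f(t))\to0$ almost surely. Lemma~\ref{RIGID} completes the proof.
\end{proof}

\subsection{Smooth fields and an optimal control problem}

We finally return to classical solutions. Let $\BB_\eps^\infty$ be the set of $C^\infty$ fields in $\BB_\eps$, and consider the problem
\[
\text{Minimize}\quad\mathcal J_T(B)=\frac1T\int_0^T\|E_{f_B(t)}\|_2^2\dd t,\qquad\text{s.t. }B\in\BB_\eps^\infty .
\]

\begin{thm}\label{SMOOTH}
Let $M>0$, $0<\eps\le1$ and $\fo\in\cS_M\cap C^1_c(\cZ)$.
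\begin{itemize}
\item[\textnormal{(a)}] $\inf_{B\in\BB_\eps^\infty}\mathcal J_T(B)\to0$ as $T\to\infty$, uniformly with respect to these data.
\item[\textnormal{(b)}] Let $\ell\colon[0,\infty[\to[1,\infty[$ be nondecreasing and unbounded. There is $B\in\BB_\eps^\infty$ such that the classical solution satisfies, for every $\delta>0$,
\[
\big|\{t\le T:\|E(t)\|_2>\delta\}\big|=o(\ell(T))\qquad\text{as }T\to\infty .
\]
\end{itemize}
\end{thm}

\begin{proof}
Let $T,a>0$. We mollify the field of Theorem~\ref{MAIN} in $(t,x)$ and multiply it by a cutoff in time. This preserves the bound $\eps$ and the divergence condition. By Proposition~\ref{WP}(b), we obtain a field in $\BB_\eps^\infty$, compactly supported in $]0,T[\times\TT^3$, such that
\begin{equation}\label{BLOCK}
\big|\{t\le T:\|E(t)\|_2>\delta+a\}\big|\le\Theta(M,\eps,\delta)\qquad\text{for all }\delta>0 .
\end{equation}
With $a=\delta$ this gives $\inf\mathcal J_T\le4\delta^2+M\,\Theta(M,\eps,\delta)/T$, which proves (a).

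For (b), choose $0=T_0<T_1<\dots\to\infty$ with $\ell(T_j)\ge j^2$. On $[T_j,T_{j+1}]$ we apply \eqref{BLOCK} with $a=1/(j+1)$ to the datum $f(T_j)$, which again lies in $\cS_M\cap C^1_c$. The pieces join to a field in $\BB_\eps^\infty$. For $T_j\le T\le T_{j+1}$, the measure of $\{t\le T:\|E(t)\|_2>2\delta\}$ is at most $T_{\lceil1/\delta\rceil}+(j+1)\,\Theta(M,\eps,\delta)$. This is $o(\ell(T))$.
\end{proof}

Three questions remain open. We do not know whether the exceptional times in Theorem~\ref{SMOOTH}(b) can be avoided, or whether $\Pi f(t)$ converges in Theorem~\ref{MAIN}. We also do not know whether global damping can be achieved by fields that are small in a norm controlling $\delx B$. Such fields conserve the $L^2$-norm, so a different argument would be needed.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{AVG}(b)]
We follow the Fourier method of \cite{dl} and keep track of the length of $I$. Extend the solution to negative times with $B=0$. Let $\vartheta(t)$ be a cutoff that equals $1$ on $I$, is supported in the concentric interval of triple length, and satisfies $|\vartheta'|\le C/|I|$. For $r\ge1$ put $g=\vartheta(t)\beta(|v|/r)f$. Then $(\delt+v\cdot\delx)g=g_0+\delv\cdot g_1$, where
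\[
g_0=\vartheta'\beta(|v|/r)f+\vartheta fE\cdot\delv[\beta(|v|/r)],\qquad g_1=-(E+v\times B)g .
\]
Since $|I|\ge\lambda^{-1/2}$, the bounds defining $\cS_M$ give
\[
\|g\|_2+\lambda^{-1/2}\|g_0\|_2+\|g_1\|_2\le Cr^{3/2}|I|^{1/2}\qquad\text{in }L^2(\RR\times\cZ).
\]
Take the Fourier transform in $(t,x)$, with dual variables $(\omega,\xi)$ and $\xi\ne0$. Let $y=\omega+v\cdot\xi$ and $a=|\xi|^{1/2}$. Then
\[
\int\hat g\dd v=\int\hat g\,\beta(y/a)\dd v+\int\big(\hat g_0+\delv\cdot\hat g_1\big)\frac{1-\beta(y/a)}{iy}\dd v .
\]
An integration by parts and the Cauchy--Schwarz inequality on $\{|v|\le2r\}$ yield
\[
\Big|\int\hat g\dd v\Big|\le Cr\,|\xi|^{-1/4}\Big(\|\hat g\|_{L^2_v}+|\xi|^{-1/2}\|\hat g_0\|_{L^2_v}+\|\hat g_1\|_{L^2_v}\Big).
\]
The Fourier coefficients of $K_\lambda:=K-K*\phi_\lambda$ are bounded by $C|\xi|^{-1}\min\{1,|\xi|^2/\lambda^2\}$, and the one at $\xi=0$ vanishes. Hence $\|K_\lambda*\rho_g\|_{L^2(\RR\times\TT^3)}\le Cr^{5/2}\lambda^{-5/4}|I|^{1/2}$.

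By the mean value property, $K_\lambda$ vanishes for $|x|>1/\lambda$, so $\|K_\lambda\|_1\le C/\lambda$. For $t\in I$ we also have $\|\rho_f(t)-\rho_g(t)\|_1\le Mr^{-2}$. Altogether,
\[
\int_I\|K_\lambda*\rho_f(t)\|_1\dd t\le C|I|\big(r^{5/2}\lambda^{-5/4}+r^{-2}\lambda^{-1}\big).
\]
The choice $r=\lambda^{1/18}$ proves the assertion.
\end{proof}

\end{document}
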